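# Sharp exploration schedules for spatial adaptive play in graphical potential games with unknown noisy rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a common, non-increasing exploration rate $\varepsilon_t$ may decay in ε-greedy spatial adaptive play, for finite potential games without payoff ties on a connected graph. The answer is set by the vertex cover number $\tau$ of the graph. With known rewards, play visits a maximiser of the potential infinitely often in every such game if and only if $\sum_t\varepsilon_t^{\tau}=\infty$. It converges in law to the stochastically stable distribution, from every history and in every such game, if and only if $\sum_t\varepsilon_t^{\lceil\tau/2\rceil}=\infty$. The counterexamples have only pairwise interactions, but large action sets. On bipartite graphs of bounded degree, including the path, polynomially many actions suffice for the second threshold. When rewards are $Q$-learned from independent noisy observations, both conditions remain necessary, and they become sufficient once the exponent is raised by one, whether or not the estimates converge. On the complete graph with full reward tables, this extra unit is necessary.

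**Key words.** Potential games, graphical games, learning in games, stochastic stability, annealing.

**AMS subject classifications.** 91A26, 91A43, 60J10

## 1. Introduction.

A distributed optimisation problem can often be recast as a potential game and handed to agents that follow a simple learning rule. The agents must explore, both to estimate their rewards and to escape from poor equilibria. Since exploration degrades performance, a designer wants it to die out as quickly as these two tasks permit.

Chapman, Leslie, Rogers and Jennings [2011] show that sparse interaction helps greatly with the first task. Among $n$ agents, an exploration rate of $t^{-1/n}$ samples every joint action infinitely often. If each reward table involves at most $J$ agents, then $t^{-1/J}$ is enough. For the second task they use spatial adaptive play (SAP), in which one agent at a time makes an ε-greedy response. Here they return to the schedule $t^{-1/n}$, and observe that it is the very rate their compact representations were meant to remove.

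This raises the question of how far the interaction graph can improve the schedule for SAP. We consider two guarantees. Play *finds the optimum* if it visits a maximiser of the potential infinitely often. It *anneals* if its law converges, whatever the history, to the stochastically stable distribution. For potential games without ties on a connected graph with vertex cover number $\tau$, and non-increasing schedules, our results are:

1. With known rewards, play finds the optimum in every game if and only if $\sum_t\varepsilon_t^\tau=\infty$, and anneals in every game if and only if $\sum_t\varepsilon_t^{\lceil\tau/2\rceil}=\infty$. The same holds for learned rewards when $\sum_t\varepsilon_t^J=\infty$.
2. Both lower bounds are attained by games with pairwise interactions. On bipartite graphs of bounded degree, the second is attained with polynomially many actions per agent.
3. With learned rewards and tables of any size, it suffices to raise either exponent by one. On the complete graph with full tables this is sharp, so the exact exponents there are $n$ and $\lfloor n/2\rfloor+1$.

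A connected graph of maximum degree $\Delta$ has $\tau\ge(n-1)/\Delta$. On graphs of bounded degree, therefore, the $n$ in $t^{-1/n}$ can be reduced by only a constant factor. On a path, for example, pairwise rewards are learned at rate $t^{-1/2}$, but a guarantee of annealing requires a rate of about $t^{-4/n}$.

The main difficulty lies in the lower bound. Any finite order of updates has a probability that stays positive as $\varepsilon\to0$, so an agent that errs may remain idle while its error spreads along the graph. We must prevent this using only best responses, each of which increases a potential made of pairwise terms.

Section 2 reviews related work and Section 3 defines the model. Section 4 proves the sufficient conditions. Section 5 constructs the games that Section 6 uses to prove necessity, and Section 7 concludes.

## 2. Related work.

The closest work is that of Chapman et al. [2011], whose model we adopt. Its journal version [Chapman et al., 2013] proves strong ergodicity for adaptive play under vanishing exploration. For a payoff-based rule, Hu et al. [2016] obtain convergence and rates when the product of all $n$ exploration rates is not summable. These results are sufficient conditions, and do not identify the best schedule for a given graph.

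For a fixed Markov chain, the critical schedule is described by the depths of its traps [Hajek, 1988; Tsitsiklis, 1989]. Robles [1998] and Chen and Chow [2001] study decaying mistake rates in games, the latter giving necessary and sufficient conditions for $2\times2$ coordination games. Our question is how deep a trap can be on a given graph, and we measure this by the radius of Ellison [2000].

For coordination games, local interaction is known to speed up equilibrium selection [Ellison, 1993; Young, 1998]. Under logit responses, their convergence times are controlled by width parameters of the graph, which are bounded on a path [Montanari and Saberi, 2008; Auletta et al., 2012]. Our results show that nothing similar holds for general potential games under the ε-greedy rule. Babichenko and Tamuz [2016] bound the number of updates per agent on slowly growing graphs when local potentials are bounded integers. Our potentials have terms on widely separated scales, so they lie outside that regime.

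Protecting a bit against faults is a classical problem for cellular automata [Gács, 2001] and distributed protocols [Kutten and Patt-Shamir, 1999], where the local rule need not be a best response in a potential game. From this area we borrow the idea of keeping neighbours in step with modular counters [Nehaniv, 2004]. We also use the familiar quadratic penalty for enforcing consensus. The passage from contraction to convergence in Lemma 4.1 is the standard argument of Anily and Federgruen [1987].

## 3. Background.

This section fixes the class of games, the learning process and the two guarantees.

### 3.1. Potential games on graphs.

Let $G=(N,E)$ be a connected graph on $n\ge2$ agents. Agent $i$ has a finite set $A_i$ of at least two actions, and $A=\times_iA_i$. In a *game on $G$*, the reward $r_i$ depends only on the actions of $i$ and its neighbours. A function $P$ is a *potential* if every unilateral change of action alters $P$ and the deviator's reward equally [Monderer and Shapley, 1996].

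A game is *strict* if no agent is indifferent between two of its actions against any pure profile. From now on, "game" means a strict potential game on $G$, and "equilibrium" means pure Nash equilibrium. A game is *pairwise* if $P=\sum_{ij\in E}P_{ij}(a_i,a_j)$ and $r_i$ is the sum of the terms that involve $i$.

A *vertex cover* is a set of agents meeting every edge. We write $\tau$ for the smallest size of a vertex cover, $\nu$ for the largest size of a matching, and

$$R=\lceil\tau/2\rceil .$$

Note that $\tau<n$, and that $\tau=\nu$ for bipartite graphs by Kőnig's theorem.

### 3.2. $Q$-learning spatial adaptive play.

A *schedule* is a non-increasing sequence $\varepsilon_t\in(0,1/2]$ tending to zero. At step $t$, a uniformly chosen agent, the *mover*, revises its action. It takes its greedy action against $a^{t-1}$ with probability $1-\varepsilon_t$, and otherwise takes one of its other actions uniformly at random. The resulting profile $a^t$ is played. With *known rewards*, the greedy action is the best response.

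With *learned rewards*, each $r_i$ is a sum of tables, and each table is indexed by the actions of at most $J$ agents. This covers the standard, graphical and hypergraphical normal forms. At each step, the entry of each table selected by $a^t$ is observed with noise. Observations of an entry are independent of each other and of everything else, and are identically distributed with the correct mean and finite variance.

Estimates start at zero. After the $k$th observation of an entry, its estimate moves towards that observation with step size $(c_\lambda+k)^{-\rho_\lambda}$, where $c_\lambda\ge0$ and $\rho_\lambda\in(1/2,1]$. The greedy action maximises estimated reward, with ties broken by a fixed rule.

We may draw all observations in advance. By the usual convergence theorem for this recursion, the estimate after $k$ observations tends almost surely to the mean. Since the game is strict, there is an $\eta\in(0,1/2)$ such that errors below $\eta$ cannot alter a greedy action. For almost every realisation of the noise, there is then a $k_0$ such that every entry observed at least $k_0$ times has error below $\eta$. We call such an entry *learned*.

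All arguments about learned rewards are made conditionally on the noise. The unconditional statements follow by integration and dominated convergence.

### 3.3. Problem definition.

Let $\Pi_\varepsilon$ be the transition matrix for known rewards and constant $\varepsilon$, and let $\mu_\varepsilon$ be its stationary distribution. The entries of $\mu_\varepsilon$ are rational functions of $\varepsilon$. A bounded rational function has finitely many monotone pieces, so it has a limit at zero and finite total variation along any schedule.

In particular, the *stochastically stable distribution* $\mu^*=\lim_{\varepsilon\to0}\mu_\varepsilon$ exists. It is invariant for $\Pi_0$, and hence is supported on equilibria.

DEFINITION 3.1. *The process* finds the optimum *if, with probability 1, a maximiser of $P$ is played infinitely often. It* anneals *if, for every time $u$ and every $a\in A$,*

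$$\lim_{t\to\infty}\Pr(a^t=a\mid\text{history up to }u)=\mu^*(a)\quad\text{almost surely.}$$

Corollary 6.4 of Chapman et al. [2011] states that SAP converges to the maximiser of $P$, by an argument that identifies it with log-linear learning. Equilibrium selection depends on the error model [Bergin and Lipman, 1996], however, and under the ε-greedy rule $\mu^*$ may give the maximiser no weight. An example appears in Section 6.2. This is why we separate the two guarantees.

Below, $\|\cdot\|$ applied to laws is total variation distance, and $c,C$ are positive constants that may depend on the game. We use two standard facts about non-negative adapted sequences.

- *Conditional Borel–Cantelli.* If the terms are uniformly bounded, then almost surely their sum diverges exactly when the sum of their conditional expectations does.
- *Robbins and Siegmund [1971].* If $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+\xi_t-\zeta_t$, then $\sum_t\zeta_t<\infty$ almost surely on the event $\sum_t\xi_t<\infty$.

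## 4. Sufficient exploration schedules.

We first treat rewards that are known or eventually learned, and then the case where some entries may never be learned.

### 4.1. Known or fully learned rewards.

The agents outside a vertex cover have best responses that depend only on the agents inside it. This gives the following bounds.

LEMMA 4.1. *Suppose that rewards are known, and start the process from any profile at time $t$.*

*(a) A given maximiser of $P$ is played at time $t+n$ with probability at least $c\varepsilon_{t+n}^\tau$.*

*(b) For any two starting profiles, the laws at time $T$ differ by at most $C\exp(-c\sum_{t<u\le T}\varepsilon_u^R)$. This also holds for constant $\varepsilon$.*

*(c) The law at time $T$ is within $C\exp(-c\sum_{t<u\le T}\varepsilon_u^R)+o(1)$ of $\mu^*$, where $o(1)\to0$ as $t\to\infty$, uniformly in $T$.*

*Proof.* A specified agent moves to a specified action with probability at least $c\varepsilon$, and to its best response with probability at least $1/(2n)$. Fix a vertex cover $V$ of size $\tau$. For (a), let the agents in $V$ adopt their actions in the maximiser, and then let the others best respond.

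For (b), split $V$ into sets $V_1,V_2$ of size at most $R$. Given profiles $a$ and $a'$, consider the profile that agrees with $a$ on $V_1$, agrees with $a'$ on $V_2$, and consists of best responses outside $V$. From $a$ it is reached by moving $V_2$ and then the agents outside $V$, and from $a'$ by moving $V_1$ and then those agents. Repeating the last move pads both sequences to $n$ steps.

Hence a block of $n$ steps ending at time $u$ contracts total variation by a factor $1-c\varepsilon_u^R$. Multiplying over blocks and using monotonicity gives (b).

A copy started with law $\mu_{\varepsilon_t}$ has, at time $T$, a law within $\sum_{u\ge t}\|\mu_{\varepsilon_{u+1}}-\mu_{\varepsilon_u}\|=o(1)$ of $\mu_{\varepsilon_T}$. Together with (b), this gives (c). □

THEOREM 4.2. *Suppose that rewards are known, or that they are learned and $\sum_t\varepsilon_t^J=\infty$. If $\sum_t\varepsilon_t^\tau=\infty$, the process finds the optimum. If $\sum_t\varepsilon_t^R=\infty$, it anneals.*

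*Proof.* For known rewards, use Lemma 4.1(a) with conditional Borel–Cantelli, and Lemma 4.1(c). For learned rewards, a given entry is observed in the $J$ steps after time $t$ with conditional probability at least $c\varepsilon_{t+J}^J$. Thus all entries are learned by an almost surely finite time, after which the process is the chain with known rewards. □

### 4.2. Partially learned rewards.

When $J$ is large, the agents may make wrong decisions at some profiles for ever. The next lemma shows that this is harmless if those profiles are visited rarely enough.

LEMMA 4.3. *Suppose that $\sum_t\varepsilon_t^{R+1}=\infty$, and fix $U\subseteq A$. Let $(a^t)$ be a process that, given its past, moves according to $\Pi_{\varepsilon_{t+1}}$ whenever $a^t\notin U$, and arbitrarily otherwise. Let $\Omega$ be the event that $\sum_t\varepsilon_{t+1}\mathbf 1\{a^t\in U\}<\infty$. Then $\delta_t=\|\mathrm{law}(a^t)-\mu^*\|$ satisfies*

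$$\limsup_{t\to\infty}\delta_t\le\Pr(\Omega^c).$$

*Proof.* Let $\pi(t,T)$ be the probability of visiting $U$ at a time in $[t,T)$. Coupling with the chain with known rewards until the first such visit, Lemma 4.1(c) gives

$$\delta_T\le\pi(t,T)+C\exp\Big(-c\sum_{t<u\le T}\varepsilon_u^R\Big)+o(1).\tag{4.1}$$

This settles the case $U=\emptyset$.

Otherwise, let $g_\varepsilon(a)$ be the expected time to hit $U$ from $a$ under $\Pi_\varepsilon$. It is rational in $\varepsilon$, vanishes on $U$, and satisfies $\Pi_\varepsilon g_\varepsilon=g_\varepsilon-1$ off $U$. For small $\varepsilon$, its maximum $\bar g_\varepsilon$ is attained at a fixed profile. A non-zero rational function has integer order at zero, so one of two cases holds.

*Case 1: $\bar g_\varepsilon=O(\varepsilon^{-R})$.* The function $\psi_\varepsilon=\varepsilon^{R+1}g_\varepsilon$ is rational and $O(\varepsilon)$. With $V_t=\psi_{\varepsilon_{t+1}}(a^t)$, we have

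$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\varepsilon_{t+1}^{R+1}+C\varepsilon_{t+1}\mathbf 1\{a^t\in U\}+\beta_t,$$

where the summable sequence $\beta_t$ accounts for the variation of $\psi$ along the schedule. If $\Omega$ had positive probability, the Robbins–Siegmund theorem would give $\sum_t\varepsilon_t^{R+1}<\infty$. So $\Pr(\Omega^c)=1$, and the claim is trivial.

*Case 2: $\bar g_\varepsilon\ge c\varepsilon^{-R-1}$ for small $\varepsilon$.* The function $\phi_\varepsilon=1-g_\varepsilon/\bar g_\varepsilon$ takes values in $[0,1]$ and equals 1 on $U$. Its expected increase in one step is at most $C\varepsilon^{R+1}$ off $U$, and no move from $U$ can increase it.

Run $\Pi_\varepsilon$ for $\lceil\varepsilon^{-R-1/2}\rceil$ steps from a zero of $\phi_\varepsilon$. The expected value of $\phi_\varepsilon$ is then $O(\varepsilon^{1/2})$, and by Lemma 4.1(b) the law tends to $\mu^*$. Hence the mean of $\phi_\varepsilon$ under $\mu^*$ tends to zero. Since $\phi$ has finite variation along the schedule, stopping $\phi_{\varepsilon_{u+1}}(a^u)$ at the first visit to $U$ gives

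$$\pi(t,T)\le\delta_t+C\sum_{t<u\le T}\varepsilon_u^{R+1}+o(1).\tag{4.2}$$

Fix $\alpha>0$ and $\theta\ge1$. For large $T$, choose $t_0$ with $\sum_{t_0<u\le T}\varepsilon_u^{R+1}\in[\alpha,2\alpha]$. Then $t_0\to\infty$ with $T$, and $\sum_{t_0<u\le T}\varepsilon_u^R\ge\alpha/\varepsilon_{t_0}\to\infty$. We may therefore choose $t_0<t_1<\dots<t_m=T$ so that $\varepsilon_u^R$ sums to between $\theta$ and $3\theta$ on each $(t_{j-1},t_j]$.

Let $\chi_j$ indicate a visit to $U$ in $[t_{j-1},t_j)$. By monotonicity,

$$\sum_{j=1}^{m-1}\varepsilon_{t_j}\chi_j\le\sum_{u\ge t_0}\varepsilon_{u+1}\mathbf 1\{a^u\in U\},\qquad\sum_{j=1}^{m-1}\varepsilon_{t_j}\ge\frac{\alpha}{3\theta}-\varepsilon_{t_0}.$$

Thus the average of these $\chi_j$ with weights $\varepsilon_{t_j}$ tends to zero on $\Omega$. Taking expectations, some $j<m$ has $\pi(t_{j-1},t_j)\le\Pr(\Omega^c)+o(1)$.

Apply (4.1) on $[t_{j-1},t_j]$, and then (4.2) and (4.1) on $[t_j,T]$. This yields

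$$\delta_T\le\Pr(\Omega^c)+2Ce^{-c\theta}+2C\alpha+o(1).$$

Let $T\to\infty$, and then $\theta\to\infty$ and $\alpha\to0$. □

THEOREM 4.4. *Suppose that rewards are learned, with tables of any size. If $\sum_t\varepsilon_t^{\tau+1}=\infty$, the process finds the optimum. If $\sum_t\varepsilon_t^{R+1}=\infty$, it anneals.*

*Proof.* Let $U_t$ be the set of profiles $a$ such that $a$, or a profile differing from it in one coordinate, selects an entry not learned by time $t$. These sets decrease with $t$, and outside $U_t$ all greedy actions are best responses.

If $a^t\in U_t$, then with conditional probability at least $c\varepsilon_{t+1}$ the next step observes an unlearned entry. Only finitely many such observations can occur, so conditional Borel–Cantelli gives

$$\sum_t\varepsilon_{t+1}\mathbf 1\{a^t\in U_t\}<\infty\quad\text{almost surely.}\tag{4.3}$$

Let $a^*$ maximise $P$. By Lemma 4.1(a), with conditional probability at least $c\varepsilon_{t+n}^\tau$ some $u\in[t,t+n]$ has $a^u\in U_u\cup\{a^*\}$. If $\sum_t\varepsilon_t^{\tau+1}=\infty$, summing over consecutive blocks shows that

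$$\sum_u\varepsilon_{u+1}\mathbf 1\{a^u\in U_u\cup\{a^*\}\}=\infty\quad\text{almost surely.}$$

By (4.3), $a^*$ is played infinitely often.

For annealing, work conditionally on any finite history, and fix a later time $t_*$. Given the history up to $t_*$, apply Lemma 4.3 with $U=U_{t_*}$. By (4.3), $\Omega$ occurs almost surely on the event that $U_t$ never changes after $t_*$. Averaging over histories,

$$\limsup_t\delta_t\le\Pr(U_t\ne U_{t_*}\text{ for some }t>t_*).$$

The right side tends to zero as $t_*\to\infty$, because a decreasing sequence of finite sets is eventually constant. □

## 5. Potential games with deep equilibria.

In this section we construct pairwise games whose equilibria can be left only through many mistakes in quick succession.

### 5.1. Radius and trapping.

A *path of play* is a finite sequence of steps, each specifying a mover and its new action, which may equal the old one. A step is a *mistake* if the new action is not the best response.

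A non-empty set $\mathcal E$ of equilibria has *radius at least $\ell$* if every path of play that starts in $\mathcal E$, has fewer than $\ell$ mistakes and ends at an equilibrium, ends in $\mathcal E$. The corresponding *basin* $\mathcal B$ is the set of profiles reachable from $\mathcal E$ with fewer than $\ell$ mistakes.

The basin contains no equilibrium outside $\mathcal E$. Disjoint sets have disjoint basins, since best responses lead from any profile to an equilibrium.

LEMMA 5.1. *Let $\mathcal E$ have radius at least $\ell$.*

*(a) With known rewards, a process that is in $\mathcal E$ at time $t$ leaves $\mathcal B$ by time $T$ with probability at most $C\sum_{t<u\le T}\varepsilon_u^\ell$. This also holds for constant $\varepsilon$.*

*(b) If $\sum_t\varepsilon_t^\ell<\infty$ then, with known or learned rewards, the process eventually stays in $\mathcal B$ with positive probability.*

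*Proof.* From any profile, an equilibrium is reached within $|A|$ steps with probability at least $(2n)^{-|A|}$. The expected time to the next visit to an equilibrium is therefore at most a constant $\kappa$. Starting at time $u$, a mistake occurs by that visit with probability at most $\kappa\varepsilon_{u+1}$.

Restarting this bound after each mistake, an excursion between equilibria that begins at time $u$ contains $\ell$ or more mistakes with probability at most $(\kappa\varepsilon_{u+1})^\ell$. Any other excursion from $\mathcal E$ stays in $\mathcal B$ and ends in $\mathcal E$. A union bound gives (a).

Every path of play from the initial profile has positive probability. Choose one that learns all entries and then rests in $\mathcal E$ until the bound in (a), with $T=\infty$, is below $1/2$. This gives (b). □

### 5.2. Geared games.

The construction has three parts. Long *counters* on the edges store a sign. A *field*, held by all the agents, pushes the counters towards a common sign. Chains of *dials* prevent the counters from travelling far unless every agent moves. Consequently, a corrupted field is repaired before it can do much damage.

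*The field.* Choose a set $F\subseteq E$, partitioned into *groups*, each of which is a matching. For each $e\in F$, call one endpoint its *owner* $o(e)$ and the other its *keeper*. Choose finite sets $Y_i$, an integer $B\ge1$, and a function

$$H(y,b)=H_0(y)-\sum_{e\in F}f_e(y)\,b_e,\qquad y_i\in Y_i,\quad b_e\in\{-B,\dots,B\}.\tag{5.1}$$

Here $H_0$ is a sum of terms involving one agent or two neighbours, and $f_e$ depends only on $y_{o(e)}$. We say that $y$ is *settled at $b$* if no change of a single $y_i$ lowers $H(y,b)$.

The *coarse action* of agent $i$ consists of $y_i$ and the levels $b_e$ of the edges it owns. Number the coarse actions of each agent $1,2,\dots$, and let $I$ be the sum of the agents' current numbers.

*The counters.* Let $S$ be an odd positive integer and put $M=BS$. The owner of $e$ holds a counter $x_e\in\{-M,\dots,M\}$. The level $b_e$ is the integer nearest to $x_e/S$.

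*The chains.* Fix a spanning tree $\mathcal T$ of $G$. Going twice round its depth-first tour gives a walk $v_1,\dots,v_L$, with $L=4(n-1)$, each half of which contains every agent. Each group has its own chain, in which agent $v_k$ holds a dial $p_k\in\mathbb Z_7$ and an integer *offset* $z_k$ with a *target* $\bar x_k$:

- If $k$ is the first position of the keeper of an edge $e$ in the group, then $|z_k|\le M+1$ and $\bar x_k=x_e$.
- Otherwise, $|z_k|\le1$ and $\bar x_k=0$.

The *lag* $d_k\in\{-3,\dots,3\}$ is the residue modulo 7 of $p_{k-1}+z_{k-1}-p_k$, where $p_0=z_0=0$. The *constraints* are

$$|z_k-\bar x_k|\le1\quad\text{and}\quad|d_k|\le1\qquad(1\le k\le L).$$

*The game.* An agent's action consists of its field variable and all its counters, dials and offsets. Consider the following six quantities, in order:

1. the number $D$ of violated constraints;
2. $H(y,b)$;
3. $I$;
4. $X=-\sum_ef_e(y)x_e$;
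5. $\Lambda=\sum_{\text{chains}}\sum_k\big[(L+1)|z_k-\bar x_k|+(L+1-k)|d_k|\big]$;
6. the sum of the agents' action numbers, under a fixed numbering of each $A_i$.

Let $-P$ be a positive combination of these, with weights decreasing so fast that it orders profiles lexicographically. Every term involves one agent or two neighbours. Absorbing single-agent terms into incident edges gives a pairwise game on $G$, and the sixth quantity makes it strict.

Let $Z$ be the product of the number of values of $H$, the number of values of $I$, and one plus the number of constraints. It bounds the number of values of $(D,H,I)$ and, crucially, does not depend on $S$. A step is *quiet* if it is a best response that leaves $(D,H,I)$ unchanged. A *quiet run* is a maximal sequence of consecutive quiet steps.

LEMMA 5.2. *A geared game has the following properties.*

*(a) After a best response, every constraint involving the mover is satisfied.*

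*(b) At an equilibrium, $y$ is settled at $b$, all lags vanish, all offsets equal their targets, and $x_e=M\operatorname{sgn}f_e(y)$ whenever $f_e(y)\ne0$.*

*(c) A path of play with $m$ mistakes has fewer than $(m+1)Z$ steps that are not quiet, and at most $(m+1)Z$ quiet runs.*

*(d) During a quiet run, $(y,b)$ is constant and each $f_e(y)x_e$ is non-decreasing. Each $d_k$ and each $z_k-\bar x_k$ either is constant or stays in $\{-1,0,1\}$.*

*(e) In a quiet run, either $y$ is settled at $b$, or the sum of the counters in each group changes by at most $16n$ in total.*

*Proof.* (a) It suffices to show that the mover can satisfy all its constraints at once. It can put each of its counters within 1 of the corresponding offset. Its positions in a chain are not consecutive, so they can be treated separately. Position $L$ is immediate. For $k<L$,

$$d_k+d_{k+1}-(z_k-\bar x_k)\equiv p_{k-1}+z_{k-1}-p_{k+1}+\bar x_k\pmod 7,\tag{5.2}$$

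and the right side does not depend on the action of $v_k$. As the three terms on the left range over $\{-1,0,1\}$, they produce every residue. Choose values that give the required residue, and realise them by choosing $z_k$ and $p_k$.

(b) By (a), $D=0$. Changing $y_i$ does not affect $D$, so $y$ is settled.

If a chain has a non-zero lag, take the last one, $d_k$. Adjusting $p_k$ removes it and, if $k<L$, creates a lag of size 1 at $k+1$. This lowers $\Lambda$ without affecting the earlier quantities, so all lags must vanish. If $z_k\ne\bar x_k$, resetting $z_k$ creates at most one lag of size 1 and again lowers $\Lambda$.

Finally, suppose that $f_e(y)>0$ and $x_e<M$. Raising $x_e$ by 1 keeps $D=0$. It either raises $b_e$ and lowers $H$, or leaves $(H,I)$ unchanged and lowers $X$. Both are impossible at an equilibrium. The case $f_e(y)<0$ is symmetric.

(c) A best response that is not quiet strictly lowers $(D,H,I)$ in the lexicographic order. This happens at most $Z-1$ times in each of the $m+1$ stretches without mistakes.

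(d) In a quiet step $I$ is unchanged, so the mover keeps its coarse action. Since $D$ is unchanged, (a) shows that the mover's constraints hold before the step as well as after it. Thus the agents involved in a violated constraint do not move, and satisfied constraints stay satisfied.

If the step lowered $f_e(y)x_e$, the mover could have kept the old $x_e$ while making its other changes. This would give the same $(D,H,I)$ and a smaller $X$, contradicting best response.

(e) If every agent moves during the run, then each finds its current $y_i$ optimal, so $y$ is settled. Otherwise, choose a position $k^*$ in the second half of the walk whose agent does not move. For a given chain, put

$$\Theta=\sum_{k\le k^*}d_k-\sum_{k<k^*}z_k .$$

For $k<k^*$, the variables $p_k,z_k$ enter $\Theta$ only through $d_k+d_{k+1}-z_k$. When $v_k$ makes a quiet step, the left side of (5.2) lies in $\{-3,\dots,3\}$ before and after, and its residue is fixed. It is therefore unchanged, as is $\bar x_k$. Positions beyond $k^*$ do not enter $\Theta$. Hence $\Theta$ is constant during the run.

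Every counter of the group is the target of a position in the first half of the walk. The sum of these counters is therefore

$$\sum_{k<k^*}\bar x_k=\sum_{k\le k^*}d_k-\sum_{k<k^*}(z_k-\bar x_k)-\Theta .$$

By (d), this changes by at most $4L\le16n$. □

For $s\in\{+1,-1\}$, call a profile *$s$-saturated* if all counters equal $sM$ and all offsets equal their targets. Let $\mathcal E_s$ be the set of $s$-saturated equilibria.

### 5.3. Attaining the vertex cover number.

An agent's mistakes can corrupt the counters on all of its edges. Two sets of agents of total size below $\tau$ leave some edge untouched, and that edge reveals the stored sign. We now design a field that performs this decoding.

THEOREM 5.3. *Let $\ell_+,\ell_-$ be positive integers with $\ell_++\ell_-=\tau+1$. There is a pairwise game on $G$ with disjoint sets of equilibria $\mathcal E_+$ and $\mathcal E_-$, of radii at least $\ell_+$ and $\ell_-$, such that $\mathcal E_+$ consists of the unique maximiser of the potential.*

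*Proof.* Take $F=E$, with each edge in its own group, and $B=1$.

*Step 1: the costs.* A *hypothesis* is a pair $h=(s,V)$ with $s\in\{+1,-1\}$, $V\subseteq N$ and $|V|<\ell_s$. Put $h_0=(+1,\emptyset)$. Let $\omega_{h,e}=1$ if $e$ meets $V$, and $\omega_{h,e}=n+|E|$ otherwise. Define non-negative costs

$$c_i(h,b)=\mathbf 1\{h\ne h_0\}+\sum_{e:\,o(e)=i}\omega_{h,e}(1-sb_e),\qquad c(h,b)=\sum_ic_i(h,b).$$

Call $b$ *$s$-good* if there is a hypothesis $(s,V)$ such that $b_e=s$ on every edge disjoint from $V$. That hypothesis has cost at most $n+2|E|$.

For any hypothesis $(-s,V')$, we have $|V\cup V'|\le\tau-1$. Some edge therefore misses both sets, and it contributes $2n+2|E|$ to the cost of $(-s,V')$. So when $b$ is $s$-good, every hypothesis of least cost has sign $s$.

*Step 2: the field.* For probability vectors $y_i$ on the hypotheses, let

$$H(y,b)=K\sum_{ij\in E}\|y_i-y_j\|_2^2+\sum_i\sum_hy_i(h)\,c_i(h,b).$$

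This has the form (5.1), with $f_e(y)=\sum_{h=(s,V)}s\,\omega_{h,e}\,y_{o(e)}(h)$. Let $Y_i$ consist of the vectors whose entries are multiples of $1/q$. We claim that $K$ and $q$ can be chosen so that:

- (i) if $b$ is $s$-good and $y$ is settled at $b$, then $sf_e(y)>0$ for every $e$;
- (ii) if $b\equiv1$ and $y$ is settled at $b$, then every $y_i$ is the point mass at $h_0$.

First let the $y_i$ range over the whole simplex, and fix an $s$-good $b$. The minimum of $H(\cdot,b)$ is at most $\min_hc(h,b)$. As $K\to\infty$, any limit point of minimisers therefore has all $y_i$ equal, since $G$ is connected. Their common value is supported on hypotheses of least cost, so it has $sf_e\ge1$. There are finitely many $b$, so we can fix $K$ such that all minimisers satisfy $sf_e>1/2$ for every $s$-good $b$.

Now let $q\to\infty$. Any limit point of settled grid profiles minimises $H$ in each $y_i$ separately over the simplex. It thus satisfies the first-order conditions on the product of simplices. Since $H(\cdot,b)$ is convex and differentiable, it is a global minimiser. This proves (i) for large $q$.

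For $b\equiv1$, the only global minimiser puts all mass on $h_0$. So for large $q$, each $y_i$ in a settled profile is within Euclidean distance $\zeta=1/(7Kn)$ of this point mass. Suppose that $\alpha=1-y_i(h_0)>0$. Replacing $y_i$ by the point mass moves it by at most $2\alpha$, and lowers the linear part of $H$ by at least $\alpha$. It raises the quadratic part by at most $Kn\cdot2\alpha\cdot3\zeta<\alpha$. This contradicts settledness, and proves (ii).

The number $Z$ is now fixed. Choose an odd $S>2nZ(16n+2)$, and recall that $M=S$.

*Step 3: the radii.* Consider a path of play from an $s$-saturated profile with fewer than $\ell_s$ mistakes, and let $V$ be the set of agents that make them. Since $\ell_s\le\tau<n$, Lemma 5.2(c) allows at most $nZ$ quiet runs and at most $nZ$ other steps.

Let $e$ be disjoint from $V$. Its endpoints only ever best respond, so its counter and the corresponding offset always differ by at most 1. Any single step therefore changes $x_e$ by at most 2.

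Now consider a quiet run in which $b$ is $s$-good. If $y$ is settled, then $sx_e$ does not decrease, by (i) and Lemma 5.2(d). Otherwise it falls by at most $16n$, by Lemma 5.2(e).

By induction over the runs and the remaining steps, every such edge always has

$$sx_e\ge S-nZ(16n+2)>S/2,$$

so that $b_e=s$ and $b$ remains $s$-good. If the path ends at an equilibrium, (i) and Lemma 5.2(b) show that this equilibrium lies in $\mathcal E_s$. Taking a path without mistakes shows that $\mathcal E_s$ is non-empty. Thus it has radius at least $\ell_s$.

*Step 4: the maximiser.* By (ii) and Lemma 5.2(b), $\mathcal E_+$ has only one element. Every $(y,b)$ can be realised with $D=0$, so a maximiser of $P$ has $H=0$. This forces $b\equiv1$. A maximiser is an equilibrium, so by (i) and Lemma 5.2(b) it lies in $\mathcal E_+$. □

### 5.4. Polynomially many actions.

The action sets in Theorem 5.3 are very large. If we store the sign on a matching, then a single chain and a scalar field are enough.

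THEOREM 5.4. *If $G$ has maximum degree $\Delta$, there is a pairwise game on $G$ with at most $441^{\Delta}n^{O(1)}$ actions per agent and two disjoint sets of equilibria, each of radius at least $\lceil\nu/2\rceil$.*

*Proof.* Let $F$ be a maximum matching, forming one group. Take $B=5n$, $Y_i=\{-2n^3,\dots,2n^3\}$ and

$$H(y,b)=\sum_{ij\in\mathcal T}(y_i-y_j)^2-\sum_{e\in F}y_{o(e)}b_e .$$

Both $H$ and $I$ are integers of polynomial size, so $Z=n^{O(1)}$. Take $S=8nZ+1$. Each agent holds one field variable, at most one counter or long offset, and at most $2\Delta$ positions of the chain. It therefore has at most $(4n^3+1)(2M+3)21^{2\Delta}$ actions.

We treat $\mathcal E_+$, the argument for $\mathcal E_-$ being the same with signs reversed. We first show that

$$\textstyle\sum_eb_e>2(n-1)\ \text{ and }\ y\text{ settled at }b\quad\Longrightarrow\quad y_i>0\ \text{ for all }i.\tag{5.3}$$

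For $h<2n^3$, let $W=\{i:y_i\le h\}$. No agent in $W$ can lower $H$ by adding 1 to $y_i$. Summing these inequalities over $W$ gives

$$2\sum_{ij\in\mathcal T:\ i\in W,\ j\notin W}(y_j-y_i)\le2(n-1)-\sum_{e:\,o(e)\in W}b_e .$$

This rules out $W=N$, so some $y_i$ equals $2n^3$. Every term on the left is positive, so it also bounds the difference across any tree edge by $n+\nu B/2\le2n^2$. Hence every $y_i\ge2n^3-2n^2(n-1)>0$, which proves (5.3).

Write $x'_e$ for the offset whose target is $x_e$, and put $\Xi=\sum_e\min(x_e,x'_e)$. At a $(+1)$-saturated profile, $\Xi=\nu M$. Since $F$ is a matching, a mistake lowers $\Xi$ by at most $2M+1$. A best response lowers it by at most 1, by Lemma 5.2(a).

Whenever $\Xi\ge M/2$, we have

$$\textstyle\sum_eb_e\ge B/2-\nu/2>2(n-1).$$

In a quiet run starting from such a profile, $\sum_ex_e$ falls by at most $16n$, by (5.3) and Lemma 5.2(d,e). By Lemma 5.2(d), $\Xi$ then falls by at most $17n$.

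On a path of play with $m<\nu/2$ mistakes, we have $2m\le\nu-1$. Induction over the runs and remaining steps therefore gives

$$\Xi\ge\nu M-m(2M+1)-nZ(17n+1)\ge M-19n^2Z\ge M/2 .$$

If the path ends at an equilibrium, (5.3) and Lemma 5.2(b) place it in $\mathcal E_+$. As before, this shows that $\mathcal E_+$ is non-empty and has the stated radius. □

## 6. Necessary exploration schedules.

We now turn these games into lower bounds, using one observation:

$$\text{if the process anneals, and eventually stays in }\mathcal B\text{ with positive probability, then }\mu^*(\mathcal B)=1.\tag{6.1}$$

Indeed, for every $u$, annealing makes $\mu^*(\mathcal B)$ at least the conditional probability of eventually staying in $\mathcal B$, given the history up to $u$. By Lévy's zero–one law, this probability tends to 1 on the event itself.

### 6.1. Arbitrary connected graphs.

THEOREM 6.1. *In each case below there is a pairwise game on $G$ with the stated property, from any initial profile, whether rewards are known or learned in any representation.*

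*(a) If $\sum_t\varepsilon_t^\tau<\infty$, the process does not find the optimum.*

*(b) If $\sum_t\varepsilon_t^{\lceil\tau/2\rceil}<\infty$, the process does not anneal.*

*(c) If $\tau\ge2$ and $\sum_t\varepsilon_t^{\lfloor\tau/2\rfloor}<\infty$, the process does not find the optimum, although $\mu^*$ is concentrated on it.*

*(d) If $\sum_t\varepsilon_t^{\lceil\nu/2\rceil}<\infty$, the process does not anneal, and each agent has at most $441^\Delta n^{O(1)}$ actions.*

*Proof.* For (a), use Theorem 5.3 with $(\ell_+,\ell_-)=(1,\tau)$. By Lemma 5.1(b), with positive probability the process eventually stays in the basin of $\mathcal E_-$, which does not contain the maximiser.

For (b), take $(\ell_+,\ell_-)=(\tau+1-R,R)$. Both radii are at least $R$, so each of two disjoint basins eventually holds the process with positive probability. By (6.1), it does not anneal. The same argument with Theorem 5.4 gives (d).

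For (c), take $(\ell_+,\ell_-)=(R+1,\lfloor\tau/2\rfloor)$. The process fails to find the optimum as in (a). Now run $\Pi_\varepsilon$ from the maximiser for $\lceil\varepsilon^{-R-1/2}\rceil$ steps. By Lemma 5.1(a), it leaves the basin of $\mathcal E_+$ with probability $O(\varepsilon^{1/2})$. By Lemma 4.1(b), its final law tends to $\mu^*$. So $\mu^*$ is concentrated on this basin, whose only equilibrium is the maximiser. □

The proof of Lemma 5.1 needs only that every action has positive probability and that mistakes have probability at most $\varepsilon_t$. Part (a) therefore also applies to the agent-specific schedules $c_\varepsilon t^{-1/J_i}$ that Chapman et al. [2011] derive for estimation. Used in SAP, they can lose the optimum whenever $\max_iJ_i<\tau$.

### 6.2. The cost of unknown rewards.

On the complete graph, $\tau=n-1$ and $R=\lfloor n/2\rfloor$. Here Theorem 4.4 cannot be improved.

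THEOREM 6.2. *Let $G$ be complete, and let each agent learn one table indexed by the full profile. If $\sum_t\varepsilon_t^n<\infty$, there is a two-action game, with an initial profile, in which the process does not find the optimum. If $\sum_t\varepsilon_t^{\lfloor n/2\rfloor+1}<\infty$, there is one in which it does not anneal.*

*Proof.* Let $A_i=\{0,1\}$, write $|a|$ for the number of ones, and fix $1\le m\le n-1$. Give every agent the reward

$$P(a)=\begin{cases}1+m-|a|,&|a|\le m,\\ 1+n(|a|-m),&|a|\ge m.\end{cases}$$

The equilibria are $\mathbf 0$ and $\mathbf 1$, and $\mathbf 1$ is the unique maximiser. Detailed balance gives

$$\frac{\mu_\varepsilon(\mathbf 1)}{\mu_\varepsilon(\mathbf 0)}=\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^{2m-n}.\tag{6.2}$$

Start at $\mathbf 0$, and put $\mathcal B=\{a:|a|\le m\}$. With positive probability, the process learns all entries in $\mathcal B$ without leaving it, and then rests at $\mathbf 0$ until any prescribed late time. The estimates inside $\mathcal B$ are then positive and correctly ordered, while those outside are still zero. Until the process leaves $\mathcal B$, every greedy action is therefore 0.

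This is the behaviour of the game with known potential $-|a|$. Its only equilibrium $\mathbf 0$ has radius at least $m+1$, with basin $\mathcal B$. If $\sum_t\varepsilon_t^{m+1}<\infty$, Lemma 5.1(a) shows that with positive probability the process never leaves $\mathcal B$.

Taking $m=n-1$ proves the first claim. For $m=\lfloor n/2\rfloor$, (6.2) gives $\mu^*(\mathbf 1)\ge1/2$, and (6.1) proves the second. □

For $m=n-1$ and $n\ge3$, (6.2) gives $\mu^*(\mathbf 1)=0$. This is the example promised in Section 3.3. Combining Theorems 4.2, 4.4, 6.1 and 6.2, we obtain:

COROLLARY 6.3. *In each setting below, the guarantee holds for all strict potential games and all initial profiles if and only if $\sum_t\varepsilon_t^k=\infty$, with $k$ as shown. For $\varepsilon_t=ct^{-\rho}$, this means $\rho\le1/k$.*

| Setting | Finds the optimum | Anneals |
|---|---|---|
| Connected $G$, known rewards | $\tau$ | $\lceil\tau/2\rceil$ |
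| Connected $G$, learned rewards, $2\le J\le\lceil\tau/2\rceil$ | $\tau$ | $\lceil\tau/2\rceil$ |
| Complete graph, learned rewards, full tables | $n$ | $\lfloor n/2\rfloor+1$ |

## 7. Conclusions.

The two purposes of exploration are governed by different features of the interaction graph. Estimating rewards depends on the size of the local tables, whereas escaping from equilibria depends, in the worst case, on the vertex cover number. A compact representation therefore does not by itself give ε-greedy SAP a schedule independent of the size of the system. On the other hand, not knowing the rewards raises the critical exponent by at most one.

Some questions remain open. For learned rewards with large tables on general graphs, we determine the exponent only to within one. Our lower bounds on sparse graphs use action sets that grow with $n$ and payoffs on widely separated scales, so faster schedules may suffice on a path with a fixed number of actions. Finally, we have not treated payoff ties, or the variants of adaptive play in which agents update simultaneously.
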